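# Learning the closest product state over a finite alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given copies of an unknown $n$-qudit state $\rho$, we seek the product state of highest fidelity with $\rho$ among those whose factors come from a prescribed set of single-qudit states, which we call an *alphabet*. For every fixed finite alphabet, we find such a state with fidelity within $\varepsilon$ of optimal, using $\mathrm{poly}(1/\varepsilon)\log^2 n$ copies, $\widetilde O(n)\,\mathrm{poly}(1/\varepsilon)$ time, and only single-qudit measurements. Previous running times were superpolynomial in $1/\varepsilon$, even for stabilizer product states.

We also prove a converse, assuming the quantum exponential time hypothesis. An alphabet with algebraic amplitudes in a fixed dimension admits a $\mathrm{poly}(n,1/\varepsilon)$-time learner if and only if it is finite. For finite qubit alphabets the optimal exponent is $\widetilde\Theta(1/\delta)$, where $1-\delta$ is the largest overlap between two letters.

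The algorithm rests on a counting theorem. Over a fixed finite alphabet, superpolynomially many states can have fidelity $\mathrm{OPT}/2^{\omega(1)}$, but only $\mathrm{poly}(1/\mathrm{OPT})$ are nearly optimal, however large $n$ is. The proof combines the polynomial method with fractional edge covers.

## 1 Introduction

How much does it cost to find the simple state that best explains a complicated one? For product states, Bakshi, Bostanci, Kretschmer, Landau, Li, Liu, O'Donnell and Tang [BBK+24] gave two answers. When each factor may be any qubit state, reaching optimal fidelity up to error $\varepsilon = 1/\mathrm{poly}(n)$ is NP-hard. When each factor comes from a finite set, time $n^{O(\log(1/\varepsilon))}$ suffices.

So the set of allowed factors affects the complexity, but these results do not say how. Neither gives a running time polynomial in both $n$ and $1/\varepsilon$, and they leave open what happens for intermediate sets, such as a convergent sequence of states. We ask:

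> *Which sets of single-qudit states allow the closest product state to be learned in polynomial time, and what determines the polynomial?*

**Problem 1.1 (Learning the closest word).** For each site $j\in[n]$, let $\mathcal A_j$ be a known set of unit vectors, called *letters*. A *word* $x\in\mathcal A_1\times\dots\times\mathcal A_n$ describes the state $|x\rangle=|x_1\rangle\otimes\dots\otimes|x_n\rangle$. Given copies of an arbitrary state $\rho$, output a word $x$ with
$$\langle x|\rho|x\rangle\ge \mathrm{OPT}-\varepsilon,\qquad\text{where }\mathrm{OPT}=\sup_y\,\langle y|\rho|y\rangle .$$

The alphabets are *$\delta$-separated* if $|\langle a|b\rangle|\le 1-\delta$ for all distinct letters $a,b$ of the same $\mathcal A_j$. The standard example is the alphabet of six Pauli eigenstates, whose words are the stabilizer product states. For it, Problem 1.1 asks for the most likely outcome over all $3^n$ local Pauli measurement settings.

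### 1.1 Results

We charge unit time for measuring a site with $\{|a\rangle\langle a|,\,I-|a\rangle\langle a|\}$, where $a$ is a letter, and for arithmetic on overlaps of letters. Our algorithm uses no other measurements.

**Theorem 1.2 (Learning the closest word).** *Suppose the alphabets are $\delta$-separated and have at most $s\ge2$ letters each, in any local dimension. Given $\eta,\varepsilon\in(0,1]$, let*
$$W=(s/\delta)^{O(\log(2/\eta)/\delta)} .$$
*There is an algorithm that uses $W(\log^2 n+\varepsilon^{-2})$ copies of $\rho$ and runs in time $W\,\widetilde O(n)/\varepsilon^{2}$. If $\mathrm{OPT}\ge\eta$, it solves Problem 1.1 with probability at least $0.99$. With $\eta=\varepsilon$, no promise is needed.*

For constant $s$ and $\delta$ we have $W=\mathrm{poly}(1/\eta)$. In particular, the closest stabilizer product state can be learned in time $\widetilde O(n)\,\mathrm{poly}(1/\varepsilon)$ from single-qubit Pauli measurements. We have not optimized the degree of this polynomial, and it is large.

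**Few closest words.** The theorem relies on a fact about the fidelity landscape.

**Theorem 1.3 (Counting nearly optimal words).** *For alphabets as in Theorem 1.2 and $\mathrm{OPT}>0$, at most $(s/\delta)^{O(\log(2/\mathrm{OPT})/\delta)}$ words have fidelity at least $e^{-\delta}\,\mathrm{OPT}$.*

The bound does not depend on $n$. This fails at the threshold $(1-\delta)^2\,\mathrm{OPT}$, and an exponent of order $1/\delta$ is necessary (Remark 6.3).

**Computational lower bounds.** The quantum exponential time hypothesis (QETH) says that, for some $c_0>0$, no bounded-error quantum algorithm decides 3-SAT on $m$ variables in time $O(2^{c_0m})$. Under QETH, one close pair of letters already forces a large exponent.

**Theorem 1.4 (Hardness of two close letters).** *Assume QETH. There are constants $c,\delta_0>0$ such that the following holds. Let $a,b\in\mathbb C^d$ be unit vectors with algebraic entries and $|\langle a|b\rangle|=1-\delta$, where $0<\delta\le\delta_0$. Then no algorithm solves Problem 1.1 over $\{a,b\}$ with probability $2/3$ in time $O((n/\varepsilon)^{c/\delta})$. This holds even if $\rho$ is pure and the algorithm may output any product state.*

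Together, the two bounds answer our question.

**Corollary 1.5 (Dichotomy).** *Assume QETH. Fix a set $\mathcal A\subset\mathbb C^d$ of at least two pairwise non-parallel unit vectors with algebraic entries, used at every site. Problem 1.1 is solvable in time $\mathrm{poly}(n,1/\varepsilon)$ if and only if $\mathcal A$ is finite. If $\mathcal A$ is finite with largest overlap $1-\delta$, then the infimum $\alpha$ of the exponents for which time $O((n/\varepsilon)^\alpha)$ suffices satisfies*
$$\Omega(1/\delta)\le\alpha\le O\big(d\log(2/\delta)/\delta\big).$$

**A classical consequence.** The method also extends the Goldreich–Levin algorithm [GL89], which is the case $Q=2$ below, to characters that are not orthogonal on the Boolean cube.

**Corollary 1.6.** *Fix $Q\ge2$. Given query access to $f:\{0,1\}^n\to\mathbb C$ with $|f|\le1$, a classical randomized algorithm running in time $\mathrm{poly}(n,1/\varepsilon)$ finds, with probability $0.99$, an $a\in\mathbb Z_Q^n$ that maximizes $|\mathbb E_z\, f(z)e^{-2\pi i\langle a,z\rangle/Q}|$ up to additive error $\varepsilon$.*

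### 1.2 Related work

**Discrete product states.** Grewal, Iyer, Kretschmer and Liang [GIKL24] introduced agnostic tomography and learned stabilizer product states in time $n^{O(\log(2/\eta))}/\varepsilon^2$. Chen, Gong, Ye and Zhang [CGYZ24] improved this to $(n^2/\varepsilon^2)(1/\eta)^{O(\log\log(1/\eta))}$, the best previous bound known to us.

For general separated alphabets, [CGYZ24] and [BBK+24, Appendix A] independently obtained time $(ns)^{O(\log(2/\varepsilon)/\delta)}$. Theorem 1.2 replaces $n$ by $1/\delta$ in the base of this expression. The algorithm of [BBK+24] lists *all* words of high fidelity, which ours does not attempt.

**Other classes.** For unrestricted product states, Bao, Helsen and Nguyen [BHN26] improved the $n^{\mathrm{poly}(1/\varepsilon)}$ time of [BBK+24] to $2^{\widetilde O(\varepsilon^{-8})}\mathrm{poly}(n,d)$. Bernasconi and Malavolta [BM26] optimize explicit tensors over products of convex sets, in polynomial time at constant accuracy. Arunachalam, Dutt, Grewal and Gupte [ADGG26] give a polynomial-time *improper* agnostic learner for stabilizer states. Grier, Pashayan and Schaeffer [GPS26] study the classical complexity of nearest stabilizer product state problems.

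**Techniques we borrow.** From [BBK+24] we take the small covers, their Gram matrix bound, and divide and conquer with shared copies. Lemma 3.4 is a finite form of Ekeland's variational principle [Eke74]. Tensoring dual witnesses, as in Section 4, is standard in the polynomial method [She12].

Section 5 adapts the fractional edge cover bound, which goes back to Shearer's lemma [CGFS86, FK98], and its algorithmic use by Grohe and Marx [GM14]. Our lower bound, like that of [BBK+24], ultimately rests on the Motzkin–Straus theorem [MS65].

## 2 Technical overview

For this section, fix the Pauli alphabet.

**Why listing good words fails.** Even for $\rho=|0^n\rangle\langle0^n|$, there are $n^{\Omega(\log(1/\eta))}$ words of fidelity $\eta$: change any $\log_2(1/\eta)$ sites to $|+\rangle$. These words are irrelevant, because undoing the changes improves them. A polynomial-time algorithm must therefore use the *optimality* of its target.

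**Roots and defects.** Suppose we know a *root* word $r$ that differs from the optimum $x$ on a set $K$ of $O(\log(1/\eta))$ sites. It suffices to find $K$, since there are only $\mathrm{poly}(1/\eta)$ ways to fill in its letters. Measuring $\rho$ in the basis of $r$ produces a random set $S$ of *defects*, the sites where the outcome is not $r_j$. We can find all the likely defect sets by sampling.

**Optimality forces large defect sets.** Multiply the component of $x_j$ orthogonal to $r_j$ by a variable $t_j$. The amplitude of the resulting vector is a multilinear polynomial $p(t)$, whose monomials correspond to defect sets.

Setting $t_j=0$ resets site $j$ to $r_j$ and shrinks the vector by a constant factor. Resetting sites cannot improve an optimal word, so $p$ decays exponentially away from $t=(1,\dots,1)$. A polynomial that decays this fast has linear degree. Hence some likely defect set contains a constant fraction of $K$.

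**Removing the last logarithm.** One could now write $K$ as a union of $O(\log|K|)$ likely sets and guess them, but that costs $(1/\eta)^{O(\log\log(1/\eta))}$. We prove instead that, for *every weighting* of $K$, some likely set carries a constant fraction of the weight. To do so, we sort $K$ by weight, cut it into groups of doubling size, and force high degree in all groups at once. The errors of the groups form a convergent series.

This says that $K$ has a fractional cover of constant size by likely sets. Only polynomially many sets have such a cover, and linear programming enumerates them.

**Finding roots.** We merge roots for the two halves of the system. The optimum of the whole system need not be optimal on either half, so we work with a relaxed notion of optimality that holds near every good word.

### 2.1 Notation

Logarithms are natural. We write $F(x)=\langle x|\rho|x\rangle$, and $F_B$ for the same function of the marginal $\rho_B$ on a set of sites $B$. A word is *good* if its fidelity is at least $\eta$. For weights $w_j$, put $w(S)=\sum_{j\in S}w_j$. Sections 3–6 use the parameters
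$$L=\lceil\log(8/\eta)\rceil,\quad R=8L,\quad k=\lfloor R/\delta\rfloor,\quad h=4R+L,\quad h'=h+\lceil2\log(3/\delta)\rceil,$$
$$q=\lceil24/\delta\rceil,\quad \tau=3q,\quad J=e^R\delta^{-h},\quad \theta=\frac{\delta^2\eta}{25J}.$$
The number $J$ bounds the number of small subsets of a $k$-set:
$$\binom{k}{\le h}:=\sum_{i\le h}\binom ki\le\delta^{-h}(1+\delta)^k\le J. \tag{1}$$
Both $J$ and $1/\theta$ are $(2/\delta)^{O(L)}$. The constant in the exponent of $W=(s/\delta)^{O(L/\delta)}$ may change from line to line.

## 3 Distances and peaks

**Definition 3.1 (Distance between words).** Let $\Delta(x,y)=\sum_j\big(1-|\langle x_j|y_j\rangle|\big)$, and let $K(x,y)=\{j:x_j\ne y_j\}$.

Separation and the inequality $u\le e^{-(1-u)}$ give
$$\delta\,|K(x,y)|\le\Delta(x,y),\qquad |\langle x|y\rangle|\le e^{-\Delta(x,y)}.$$
Since $2(1-|\langle a|b\rangle|)=\min_\phi\|a-e^{i\phi}b\|^2$, we also have
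$$\Delta(x,z)\le2\Delta(x,y)+2\Delta(y,z). \tag{2}$$

**Lemma 3.2 (Packing, after [BBK+24]).** *A set of words with fidelities at least $\eta/2$ and pairwise distances greater than $L$ has at most $3/\eta$ elements.*

*Proof.* Suppose there are $m$ words. Their Gram matrix has operator norm at most $1+me^{-L}\le1+m\eta/8$. The operator $\sum_x|x\rangle\langle x|$ has the same norm, and its expectation in $\rho$ is at least $m\eta/2$. Thus $3m\eta/8\le1$. ∎

Given a word $r$ and a set $U\subseteq K(x,r)$, let $x^U$ be the word obtained from $x$ by resetting the sites in $U$ to their letters in $r$.

**Definition 3.3 (Peak).** A word $x$ is a *peak over $r$* if $F(x^U)\le e^{\Delta(x,x^U)}F(x)$ for every $U\subseteq K(x,r)$.

A word with $F(x)\ge e^{-\delta}\,\mathrm{OPT}$ is a peak over every $r$, because $\Delta(x,x^U)\ge\delta$ whenever $U$ is nonempty.

**Lemma 3.4 (Every good word is near a peak).** *For every good $x$ and every $r$, there is a good peak $y$ over $r$ with $\Delta(x,y)\le L$ and $\Delta(y,r)\le\Delta(x,r)$.*

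*Proof.* Choose $U\subseteq K(x,r)$ to maximize $F(x^U)e^{-\Delta(x,x^U)}$, and set $y=x^U$. Clearly $\Delta(y,r)\le\Delta(x,r)$. Comparing with $U=\varnothing$ gives $1\ge F(y)\ge\eta\, e^{\Delta(x,y)}$. So $y$ is good and $\Delta(x,y)\le L$.

If $U'\subseteq K(y,r)$, then $y^{U'}=x^{U\cup U'}$ and $\Delta(x,y^{U'})=\Delta(x,y)+\Delta(y,y^{U'})$. The maximality of $U$ therefore gives $F(y^{U'})\le e^{\Delta(y,y^{U'})}F(y)$. ∎

## 4 The defects of a peak

Fix a word $r$, and let $P_j=|r_j\rangle\langle r_j|$. Measuring $\{P_j,I-P_j\}$ at every site produces the defect set $S$ with probability
$$\mu(S)=\operatorname{tr}(\rho\,\Pi_S),\qquad \Pi_S=\bigotimes_{j\in S}(I-P_j)\otimes\bigotimes_{j\notin S}P_j .$$

**Definition 4.1 (Heavy sets and sites).** A set $S$ is *heavy* if $|S|\le h$ and $\mu(S)\ge\theta$. A site $j$ is *heavy* if $\mu\{S: j\in S,\ |S|\le h'\}\ge\theta$.

There are at most $1/\theta$ heavy sets and at most $h'/\theta$ heavy sites. This section proves the following.

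**Theorem 4.2.** *Let $x$ be a good peak over $r$ with $\Delta(x,r)\le R$, and let $K=K(x,r)$.*

1. *Every site of $K$ is heavy.*
2. *For all weights $w:K\to\mathbb R_{\ge0}$, there is a heavy set $S\subseteq K$ with $w(K)\le q\max_jw_j+2q\,w(S)$.*

For the rest of the section, fix such an $x$. Note that $|K|\le k$. The vectors $v_S=\Pi_S|x\rangle$ are orthogonal, sum to $|x\rangle$, and vanish unless $S\subseteq K$. Define the vector-valued multilinear polynomial
$$p(t)=\sum_{S\subseteq K}\Big(\prod_{j\in S}t_j\Big)\sqrt\rho\,v_S .$$
It satisfies $\|p(\mathbf 1)\|=\sqrt{F(x)}$. Write $c_j=|\langle r_j|x_j\rangle|$.

### 4.1 Bounds on the polynomial

**Lemma 4.3 (Decay).** *For all $t\in[0,1]^K$,*
$$\|p(t)\|\le\sqrt{F(x)}\,\prod_{j\in K}\Big(1-\tfrac\delta3(1-t_j)\Big).$$

*Proof.* First let $t$ be the Boolean point whose zero set is $U$. Up to a phase, $p(t)=\big(\prod_{j\in U}c_j\big)\sqrt\rho\,|x^U\rangle$. Since $x$ is a peak,
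$$\|p(t)\|\le\sqrt{F(x)}\prod_{j\in U}c_j\,e^{(1-c_j)/2}\le\sqrt{F(x)}\;e^{-\delta|U|/2}\le\sqrt{F(x)}\,(1-\delta/3)^{|U|}.$$
Here we used $c_j\le e^{-(1-c_j)}$, then $1-c_j\ge\delta$, and finally $\delta\le1$.

For general $t$, multilinearity writes $p(t)$ as the average of these Boolean values, where each $j$ joins $U$ independently with probability $1-t_j$. The triangle inequality finishes the proof. ∎

**Lemma 4.4 (From amplitudes to probabilities).** *For all coefficients $\lambda_S\in[0,1]$ and all $m\ge0$,*
$$\Big\|\sum_{S\subseteq K}\lambda_S\sqrt\rho\,v_S\Big\|\le\mu\{S\subseteq K:\lambda_S\ne0,\ |S|\le m\}^{1/2}+e^{2R-m/2}.$$

*Proof.* Since $v_S$ lies in the range of $\Pi_S$, we have $\|\sqrt\rho\,v_S\|\le\sqrt{\mu(S)}\,\|v_S\|$. As $\sum_S\|v_S\|^2=1$, Cauchy–Schwarz bounds the terms with $|S|\le m$ by the first summand.

The remaining terms have a sum of squared norm at most $\sum_{|S|>m}\|v_S\|^2$, by orthogonality and $\rho\preceq I$. The numbers $\|v_S\|^2$ form a product distribution that includes $j$ with probability $1-c_j^2\le2(1-c_j)$. Hence
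$$\sum_{|S|>m}\|v_S\|^2\le e^{-m}\prod_{j\in K}\big(1+(e-1)(1-c_j^2)\big)\le e^{-m+2(e-1)R}\le e^{4R-m}. \qquad ∎$$

### 4.2 A filter for low degrees

**Lemma 4.5.** *For every integer $m\ge1$, there are points $t_1,\dots,t_m\in[0,\frac12]$ and reals $\gamma_1,\dots,\gamma_m$ with $\sum_a|\gamma_a|\le11^m$, such that*
$$\lambda_m(i):=1-\sum_a\gamma_at_a^{\,i}$$
*lies in $[0,1]$ for all integers $i\ge0$ and vanishes for $i<m$. Here $0^0=1$.*

*Proof.* Take $t_a=(a-1)/(2m)$ and the Lagrange coefficients $\gamma_a=\prod_{b\ne a}\frac{1-t_b}{t_a-t_b}$. Then
$$\sum_a|\gamma_a|\le\sum_a\frac{(2m)^{m-1}}{(a-1)!\,(m-a)!}=\frac{(4m)^{m-1}}{(m-1)!}\le(4e)^m\le11^m .$$
The interpolation error formula for $t\mapsto1/(1-tz)$, evaluated at $t=1$, gives
$$\sum_{i\ge0}\lambda_m(i)z^i=\frac1{1-z}-\sum_a\frac{\gamma_a}{1-t_az}=\frac1{1-z}\prod_{a=1}^m\frac{(1-t_a)z}{1-t_az}.$$
Each factor in the product is the generating function of a geometric random variable on $\{1,2,\dots\}$. So $\lambda_m(i)$ is the probability that the sum of $m$ such independent variables is at most $i$. ∎

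### 4.3 Proof of Theorem 4.2

*Part 1.* Let $j\in K$. The sum $\sum_{S\ni j}\sqrt\rho\,v_S$ equals $p(\mathbf 1)$ minus the value of $p$ at the point with $t_j=0$ and all other coordinates $1$. By Lemma 4.3, its norm is at least $\frac\delta3\sqrt\eta$.

Apply Lemma 4.4 with $m=h'$, for which $e^{2R-h'/2}\le\frac\delta3\sqrt{\eta/8}$. We obtain
$$\mu\{S:j\in S,\ |S|\le h'\}\ge\frac{\delta^2\eta}{9}\big(1-8^{-1/2}\big)^2\ge\frac{\delta^2\eta}{25}\ge\theta .$$

*Part 2.* Sort $K$ by decreasing weight, and let $m_\ell=2^{\ell-1}$. Cut the sorted list into consecutive groups $K_1,\dots,K_g$ with $|K_\ell|=qm_\ell$, taking $g\ge0$ as large as possible. The remaining sites form a group $K_{g+1}$ with $|K_{g+1}|<qm_{g+1}$.

Let $\tilde p(u_1,\dots,u_g)$ be $p$ with $t_j=u_\ell$ for $j\in K_\ell$, and $t_j=1$ for $j\in K_{g+1}$. In each variable $u_\ell$, apply the functional $f\mapsto f(1)-\sum_a\gamma_af(t_a)$ from Lemma 4.5 with $m=m_\ell$. The result is the vector
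$$V=\sum_{S\subseteq K}\lambda_S\sqrt\rho\,v_S,\qquad\lambda_S=\prod_{\ell=1}^g\lambda_{m_\ell}(|S\cap K_\ell|)\in[0,1].$$

We can also expand $V$ as a combination of values of $\tilde p$. One term is $p(\mathbf 1)$. In every other term, a nonempty set of the variables $u_\ell$ takes values in $[0,\frac12]$. By Lemma 4.3, each such variable contributes a factor of at most $e^{-\delta qm_\ell/6}\le e^{-4m_\ell}$ to the norm. Its coefficients have total magnitude at most $11^{m_\ell}$, and $11e^{-4}<1/4$. Therefore
$$\|V-p(\mathbf 1)\|\le\sqrt{F(x)}\,\Big(\prod_{\ell\ge1}\big(1+4^{-2^{\ell-1}}\big)-1\Big)=\tfrac13\sqrt{F(x)},$$
and so $\|V\|\ge\frac23\sqrt\eta$.

Now apply Lemma 4.4 with $m=h$, for which $e^{2R-h/2}\le\sqrt{\eta/8}$. This gives
$$\mu\{S\subseteq K:\lambda_S\ne0,\ |S|\le h\}\ge\big(\tfrac23-8^{-1/2}\big)^2\eta\ge\eta/16 .$$
By (1), one of these sets has $\mu(S)\ge\eta/(16J)\ge\theta$, so it is heavy.

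Because $\lambda_S\ne0$, we have $|S\cap K_\ell|\ge m_\ell$ for every $\ell\le g$. The group $K_{\ell+1}$ has at most $2qm_\ell$ sites, and none of them outweighs any site of $K_\ell$. Hence $w(K_{\ell+1})\le2q\,w(S\cap K_\ell)$. Sum this over $\ell\le g$ and add $w(K_1)\le q\max_jw_j$. ∎

## 5 Listing fractionally covered sets

Let $\mathcal F$ be a nonempty family of subsets of $[n]$ that is closed under taking subsets. Suppose it has $M$ members, each of size at most $h$.

**Definition 5.1 (Covered set).** A set $K$ is *covered* by $\mathcal F$ if, for all weights $w:K\to\mathbb R_{\ge0}$, some $S\in\mathcal F$ with $S\subseteq K$ has $w(K)\le\tau\,w(S)$.

**Lemma 5.2 (Counting).** *For each $i\le k$, at most $(MJ)^\tau$ sets of size $i$ are covered.*

*Proof.* Let $\mathcal X$ be the collection of these sets, written as increasing tuples $u=(u_1,\dots,u_i)$, and assume it is nonempty. Let $N(u_{\le a})$ be the number of tuples in $\mathcal X$ that begin with $u_1,\dots,u_a$. Give the element $u_a$ of $u$ the weight
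$$w_a(u)=\log\frac{N(u_{\le a-1})}{N(u_{\le a})}\ge0 .$$
These weights sum to $\log|\mathcal X|$. Since $u$ is covered, there is a set of positions $I\subseteq[i]$ such that
$$S=\{u_a:a\in I\}\in\mathcal F\qquad\text{and}\qquad\sum_{a\in I}w_a(u)\ge\tau^{-1}\log|\mathcal X| .$$
Assign one such pair $(I,S)$ to each $u$. By (1), there are at most $MJ$ possible pairs.

Fix a pair, and generate a tuple from left to right as follows. At positions in $I$, write the elements of $S$ in increasing order. At a position $a\notin I$, choose $u_a$ with probability $N(u_{\le a})/N(u_{\le a-1})$. Abort if the prefix ever has no extension in $\mathcal X$.

This process outputs any given $u$ assigned to $(I,S)$ with probability
$$\prod_{a\notin I}e^{-w_a(u)}\ge|\mathcal X|^{-1+1/\tau}.$$
So at most $|\mathcal X|^{1-1/\tau}$ tuples are assigned to each pair. Thus $|\mathcal X|\le MJ\,|\mathcal X|^{1-1/\tau}$. ∎

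**Lemma 5.3 (Listing).** *All covered sets of size at most $k$ can be listed in $(MJ)^\tau\,\mathrm{poly}(M,k)$ operations.*

*Proof.* A set $K$ is covered exactly when the linear program
$$\max\{\,w(K)\ :\ w\ge0,\ \ w(S)\le1\text{ for all }S\in\mathcal F\text{ with }S\subseteq K\,\}$$
has value at most $\tau$. So we can test a set of size at most $k$ in time $\mathrm{poly}(M,k)$.

Every subset $K'$ of a covered set $K$ is covered. To see this, extend a weighting of $K'$ by zero, and replace the resulting $S$ by $S\cap K'\in\mathcal F$. In particular, each element $j$ of a covered set has $\{j\}\in\mathcal F$.

Start from $\varnothing$. Given the covered sets of size $i$, test each of their at most $M$ extensions by a singleton of $\mathcal F$. This finds all covered sets of size $i+1$, and Lemma 5.2 bounds the work. ∎

## 6 Agnostic learning over a finite alphabet

### 6.1 Finding the peaks near a root

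> **Algorithm 1** (Listing peaks).
>
> **Input:** Copies of a state on a block $B$ of sites; a word $r$ on $B$; a failure probability $\beta$.
>
> **Output:** A list of words on $B$.
>
> **Procedure:**
> 1. Sample $T=\lceil8\theta^{-1}\log(2h'/(\theta\beta))\rceil$ defect sets with respect to $r$.
> 2. Start with $\mathcal F=\{\varnothing\}$. For each set of size at most $h$ with empirical frequency at least $\theta/2$, add all its subsets to $\mathcal F$.
> 3. Add $\{j\}$ to $\mathcal F$ whenever the event "$j\in S$ and $|S|\le h'$" has empirical frequency at least $\theta/2$.
> 4. List the covered sets of size at most $k$, using Lemma 5.3.
> 5. For each such set $K$, output all words that agree with $r$ outside $K$.

**Claim 6.1.** *Algorithm 1 always outputs at most $W$ words. It uses $W\log(2/\beta)$ copies and $W|B|\,\mathrm{polylog}(n/\beta)$ time. With probability at least $1-\beta$, its list contains every good peak $x$ over $r$ with $\Delta(x,r)\le R$.*

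*Proof.* Whatever the samples are, $M=|\mathcal F|\le1+(2^{h+1}+2h')/\theta=(2/\delta)^{O(L)}$. So the list has at most $(k+1)(MJ)^\tau s^k\le W$ words, and the resource bounds follow.

There are at most $2h'/\theta$ heavy sets and heavy sites in total. By the Chernoff bound, each is missed with probability at most $e^{-T\theta/8}$. So with probability at least $1-\beta$, the family $\mathcal F$ contains every heavy set and the singleton of every heavy site.

Assume this, and let $x$ be as in the claim, with $K=K(x,r)$ nonempty. For any weights $w$, Theorem 4.2 gives $j\in K$ and $S\subseteq K$, with $\{j\},S\in\mathcal F$, such that
$$w(K)\le qw_j+2q\,w(S)\le\tau\max\{w_j,w(S)\}.$$
So $K$ is covered, and $x$ is listed. The empty set is also covered, so $r$ itself is listed. ∎

### 6.2 Divide and conquer

> **Algorithm 2** (Learning the closest word).
>
> **Input:** Copies of $\rho$; parameters $\eta$ and $\varepsilon$.
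>
> **Output:** A word.
>
> **Procedure:** Split $[n]$ recursively into halves, down to single sites. Going from the deepest level to the top, do the following for each block $B$.
> 1. If $|B|=1$, let $\mathcal Q_B$ consist of one arbitrary letter. Otherwise let $\mathcal Q_B=\mathcal R_{B'}\times\mathcal R_{B''}$, where $B'$ and $B''$ are the halves of $B$.
> 2. Run Algorithm 1 on $\rho_B$ for each $r\in\mathcal Q_B$. Let $\mathcal L_B$ be the union of the lists.
> 3. Estimate $F_B(x)$ to within $\eta/4$ for each $x\in\mathcal L_B$. Call $x$ a *survivor* if its estimate is at least $3\eta/4$.
> 4. Greedily choose a maximal set $\mathcal R_B$ of survivors with pairwise distances greater than $L$. Abort if $|\mathcal R_B|>3/\eta$.
>
> Finally, estimate $F(x)$ to within $\varepsilon/2$ for each $x\in\mathcal L_{[n]}$, and output the word with the largest estimate. After an abort, or if the list is empty, output any word.

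**Claim 6.2 (Correctness).** *Suppose all calls to Algorithm 1 and all estimates succeed. Then Algorithm 2 does not abort, and every good word on a block $B$ is within distance $4L$ of $\mathcal R_B$. Moreover, $\mathcal L_{[n]}$ contains every good word with fidelity at least $e^{-\delta}\,\mathrm{OPT}$.*

*Proof.* Survivors have fidelity at least $\eta/2$, so Lemma 3.2 rules out an abort.

We induct on $B$. Let $x$ be a good word on $B$. We first show that $\Delta(x,r)\le R$ for some $r\in\mathcal Q_B$. This is immediate if $|B|=1$. Otherwise, the restrictions of $x$ to $B'$ and $B''$ are good, since restriction cannot decrease fidelity. By induction, each is within $4L$ of a root of its half. Distances add over sites, so the concatenation $r$ of these roots has $\Delta(x,r)\le8L=R$.

Lemma 3.4 now gives a good peak $y$ over $r$ with $\Delta(x,y)\le L$ and $\Delta(y,r)\le R$. By Claim 6.1, $y\in\mathcal L_B$, and $y$ is a survivor because it is good. By maximality, some $r'\in\mathcal R_B$ has $\Delta(y,r')\le L$. Then $\Delta(x,r')\le4L$ by (2).

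For the last statement, a good word of fidelity at least $e^{-\delta}\,\mathrm{OPT}$ is itself a peak over the $r\in\mathcal Q_{[n]}$ found above. So Claim 6.1 lists it. ∎

*Proof of Theorem 1.2.* We always have $|\mathcal Q_B|\le9/\eta^2$, so $|\mathcal L_B|\le W$. There are fewer than $2n$ blocks. Give each call and each estimate in steps 2 and 3 failure probability $1/(1000nW)$, where $W$ bounds their number per block. A fidelity is the probability of seeing no defect, so it can be estimated by sampling. Each block therefore needs $W\log(2n)$ copies.

Blocks at the same depth are disjoint, so one copy of $\rho$ serves all of them at once. Conditioned on the earlier levels, the outcomes seen by $B$ are distributed exactly as if it had private copies of $\rho_B$. The $O(\log(2n))$ levels thus use $W\log^2(2n)$ copies and $W\widetilde O(n)$ time in total. The final estimates, each with failure probability $1/(1000W)$, use $W/\varepsilon^2$ further copies and $Wn/\varepsilon^2$ time.

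Everything succeeds with probability at least $0.99$. If $\mathrm{OPT}\ge\eta$, then $\mathcal L_{[n]}$ contains an optimal word by Claim 6.2, so the output has fidelity at least $\mathrm{OPT}-\varepsilon$. If $\eta=\varepsilon$ and $\mathrm{OPT}<\eta$, every word is a valid output. ∎

*Proof of Theorem 1.3.* Run Algorithm 2 with $\eta=e^{-\delta}\,\mathrm{OPT}$. With positive probability, the list $\mathcal L_{[n]}$ has at most $W$ elements and contains all the words being counted. ∎

**Remark 6.3 (Sharpness).** Consider the alphabet $a=|0\rangle$, $b=(1-\delta)|0\rangle+\sigma|1\rangle$, where $\sigma^2=1-(1-\delta)^2\ge\delta$. For $\rho=|0^n\rangle\langle0^n|$, there are $n+1$ words of fidelity at least $(1-\delta)^2\,\mathrm{OPT}$.

Now let $\rho$ be the uniform superposition of the strings of Hamming weight one. A word with $i$ letters $b$ has amplitude $i\sigma(1-\delta)^{i-1}/\sqrt n$, which is largest at $i=\lfloor1/\delta\rfloor$. For $n\ge i$ this gives $i/(15n)\le\mathrm{OPT}\le i^2/n$. So $\mathrm{OPT}\to0$ as $n$ grows, and the number of optimal words is at least
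$$\binom ni\ge(15\,\mathrm{OPT})^{-\lfloor1/\delta\rfloor}.$$

### 6.3 The classical version

*Proof of Corollary 1.6.* Let $\rho=|f\rangle\langle f|$ with $|f\rangle=2^{-n/2}\sum_zf(z)|z\rangle$. Our analysis used only $\rho\succeq0$ and $\operatorname{tr}\rho\le1$, so it applies to this $\rho$. Take the letters $(|0\rangle+e^{2\pi ia/Q}|1\rangle)/\sqrt2$ for $a\in\mathbb Z_Q$. Fidelities of words are then squared correlations, so it suffices to run Algorithm 2 with both of its parameters equal to $\varepsilon^2$.

Call a qubit state *equatorial* if it has the form $(|0\rangle+e^{i\phi}|1\rangle)/\sqrt2$. The fidelity of $\rho_B$ with a product of equatorial states, with phase vector $\phi$, equals
$$\mathbb E_{z,z',u}\;f(z,u)\,\overline{f(z',u)}\;e^{-i\langle\phi,\,z-z'\rangle},$$
where $z,z'$ range over the bits in $B$ and $u$ over the remaining bits. We can estimate this by sampling.

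The state orthogonal to a letter is also equatorial. So we can estimate the $\mu$-mass of any defect pattern on any prefix of $B$. The prefix search of Kushilevitz and Mansour [KM93] then finds $O(1/\theta)$ sets of size at most $h$ that include all heavy sets. Use these in step 2 of Algorithm 1, and add all singletons in step 3. This gives $M\le n+\mathrm{poly}(1/\varepsilon)$, and $\tau$ is a constant, so the running time is polynomial. ∎

## 7 Hardness

We encode a clique so that its optimal product state lies, up to a small error, in $\{a,b\}^n$. Since $|\psi_G\rangle$ below is supported on $\mathrm{span}\{a,b\}$ at each site, we may project every factor of a product state onto this span and renormalize without lowering its fidelity. So we work with qubits. Choose the basis so that, up to phases,
$$a=|0\rangle,\qquad b=\sqrt{1-y}\,|0\rangle+\sqrt y\,|1\rangle,\qquad y=1-(1-\delta)^2\le2\delta .$$

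**Definition 7.1.** Let $G=(V,E)$ be a graph with at least one edge. Give each vertex a register of eight qubits. Let $|D\rangle$ be the normalized uniform superposition of the $28$ eight-bit strings of weight two, and set
$$|\psi_G\rangle=|E|^{-1/2}\sum_{\{v,w\}\in E}|D\rangle_v\,|D\rangle_w\,|0\cdots0\rangle_{\text{rest}} .$$

For real $t\ge2$, let
$$g(t)=\binom t2\Big(\frac1{2t}\Big)^2\Big(1-\frac1{2t}\Big)^{4t-2}.$$
Using $\log(1-u)+u\ge-u^2/(2(1-u))$, we get
$$(\log g)'(t)=\frac1{t(t-1)}+4\Big(\log\Big(1-\frac1{2t}\Big)+\frac1{2t}\Big)\ge\frac1{t(t-1)}-\frac1{t(2t-1)}\ge\frac1{2t^2}. \tag{3}$$
In particular $g$ is increasing, and $g(t)\ge g(2)>1/100$.

**Lemma 7.2.** *If $G$ has clique number $t$, every product state has overlap at most $28|E|^{-1/2}g(t)$ with $|\psi_G\rangle$.*

*Proof.* Banach's theorem says that a symmetric multilinear form on a complex Hilbert space attains its largest modulus on unit vectors at equal arguments [Ban38, HKW+09]. Apply it to one register at a time. We may then assume that all eight qubits of $v$ are in the same state. That state is proportional to $|0\rangle+z_v|1\rangle$, since $|1\rangle$ would give overlap zero. With $u_v=|z_v|^2$, the overlap is at most $28|E|^{-1/2}\Phi(u)$, where
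$$\Phi(u)=\frac{\sum_{\{v,w\}\in E}u_vu_w}{\prod_v(1+u_v)^4}.$$
The function $\Phi$ tends to zero at infinity, so it has a maximizer on $u\ge0$. Choose one with the smallest support.

*The support is a clique.* Suppose it contains non-adjacent vertices $v,w$. Vary $u_v$ and $u_w$ with $(1+u_v)(1+u_w)$ fixed. The denominator is constant. The numerator is affine in $(u_v,u_w)$ with nonnegative coefficients, so it is convex in $\log(1+u_v)$. One endpoint is therefore a maximizer with smaller support, a contradiction.

*The maximizer is uniform on its support.* Differentiating along the ray through $u$ gives $\sum_vu_v/(1+u_v)=1/2$. So each $u_v\le1$, and hence $\sum_vu_v\le1$. Take $v,w$ in the support, and let $\Sigma<1$ be the sum of the other coordinates. With $(1+u_v)(1+u_w)$ fixed, the numerator equals $(1-\Sigma)u_vu_w$ plus a constant. This is uniquely maximized at $u_v=u_w$.

If the support has size $t'\le t$, it follows that $u_v/(1+u_v)=1/(2t')$ on it. Then $\Phi(u)=g(t')\le g(t)$. ∎

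Let $\omega=\lfloor1/(2y)\rfloor\ge\lfloor1/(4\delta)\rfloor$. We take $\delta_0$ small enough that $\omega\ge12$.

**Lemma 7.3.** *If $G$ has a clique of size $\omega$, some word in $\{a,b\}^n$ has overlap at least $28|E|^{-1/2}g(\omega)\,e^{-2/\omega^2}$ with $|\psi_G\rangle$.*

*Proof.* Put $b$ on the registers of the clique and $a$ elsewhere. The overlap is $28|E|^{-1/2}\binom\omega2y^2(1-y)^{4\omega-2}$. With $y_*=1/(2\omega)$,
$$\binom\omega2y^2(1-y)^{4\omega-2}=g(\omega)\,e^{-4\omega\,\mathrm{KL}(y_*\|y)},$$
where $\mathrm{KL}$ is the binary relative entropy.

Since $\frac1{2(\omega+1)}<y\le y_*$, we have $y_*-y\le\frac1{2\omega(\omega+1)}$ and $y(1-y)\ge\frac{\omega}{2(\omega+1)^2}$. Therefore
$$4\omega\,\mathrm{KL}(y_*\|y)\le4\omega\,\frac{(y_*-y)^2}{y(1-y)}\le\frac2{\omega^2}. \qquad ∎$$

*Proof of Theorem 1.4.* Let $\kappa=\lfloor\omega/6\rfloor=\Omega(1/\delta)$. Suppose a learner runs in time $O((n/\varepsilon)^\alpha)$. We use it to decide whether an $N$-vertex graph $H$ has a $\kappa$-clique.

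Form $G$ by replacing each vertex of $H$ with a $6$-clique and each edge with a complete bipartite graph. Then add $\omega-6\kappa$ vertices adjacent to all others. If $H$ has a $\kappa$-clique, then $G$ has an $\omega$-clique. Otherwise $G$ has clique number at most $\omega-6$.

Let $\Gamma=28^2g(\omega)^2/|E|$. In the first case, Lemma 7.3 gives a word of fidelity at least $\Gamma e^{-4/\omega^2}$. In the second, Lemma 7.2 and (3) bound the fidelity of *every* product state by $\Gamma e^{-6/\omega^2}$. These two values differ by at least $\Gamma/\omega^2$.

Run the learner on $|\psi_G\rangle$ with $\varepsilon=\Gamma/(2\omega^2)$, and compute the fidelity of its output to within $\varepsilon/3$. This distinguishes the two cases. For fixed $a$ and $b$, we have $n=O(N)$ and $1/\varepsilon=O(N^2)$. The state has $O(N^2)$ nonzero amplitudes in a fixed algebraic product basis. Each copy can therefore be prepared to any inverse-polynomial error in time $O(N^C)$, for an absolute constant $C$. So $\kappa$-clique is solvable in quantum time $O(N^{3\alpha+C})$, after increasing $C$ if necessary.

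By the sparsification lemma [IPZ01], QETH gives a constant $c_1>0$ such that 3-colorability of $m$-vertex graphs is not solvable in quantum time $O(3^{c_1m})$. We apply the standard reduction to clique [CHKX06]. Split the $m$ vertices into $\kappa$ nearly equal parts. Let $H$ have one vertex for each proper coloring of each part, and join compatible colorings of different parts. Then $N=O(3^{m/\kappa})$, and $H$ has a $\kappa$-clique exactly when the graph is 3-colorable.

It follows that $3\alpha+C\ge c_1\kappa$. For small enough $\delta_0$ and $c$, this gives $\alpha>c/\delta$. ∎

*Proof of Corollary 1.5.* Suppose $\mathcal A$ is finite. Its letters are at Euclidean distance at least $\sqrt{2\delta}$ from each other in $\mathbb R^{2d}$. A volume bound gives $\log s=O(d\log(2/\delta))$, and Theorem 1.2 with $\eta=\varepsilon$ gives the upper bound on $\alpha$.

A learner for $\mathcal A$ outputs a product state that competes with $\{a,b\}^n$, for every pair $a,b\in\mathcal A$. Applying Theorem 1.4 to the closest pair gives $\alpha\ge c/\delta$ when $\delta\le\delta_0$. When $\delta>\delta_0$, writing the output already forces $\alpha\ge1\ge\delta_0/\delta$.

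If $\mathcal A$ is infinite, compactness of the sphere gives pairs of letters with overlap $1-\delta$ for arbitrarily small $\delta>0$. Theorem 1.4 then excludes every fixed exponent. ∎
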